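# A Short Proof that Neuron Splitting Is Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theory of splitting steepest descent of Liu, Wu and Wang. The loss is stationary in the splitting amplitude of a neuron whenever that amplitude is zero, whatever the other neurons do. This removes all cross terms without calculating them, and gives the splitting expansion for deep networks in one step. The $\infty$-Wasserstein theorem then follows from this finite-dimensional expansion and a variance inequality, with no differential calculus on measures. Gradient descent and binary splitting appear as two cases of one formula, which also holds at saddle points.

## 1 Introduction

A neural network can be grown by replacing a neuron with a weighted average of nearby copies. Liu, Wu and Wang (2019), henceforth LWW, justified this operation by two main results. Their Theorem 2.4 says that splitting any set of neurons in a deep network changes the loss, to second order, by a sum of one quadratic form per neuron. Their Theorem 2.5 says that steepest descent in the $\infty$-Wasserstein metric is a gradient step at non-stationary points and a binary splitting at local minima.

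The original proofs are separate. For the first result, LWW calculate all Hessian blocks for one split neuron, calculate the blocks between different neurons in a decomposition lemma, and then shift the base point to allow a displacement. For the second, they choose an optimal coupling, bound its conditional mean and covariance, and derive two more Taylor expansions along curves of measures.

This work proves both results, and the single-neuron Theorems 2.2 and 2.3 of LWW, from one expansion. We give each neuron its own scalar splitting amplitude $t_\ell$. The derivative of the loss in $t_\ell$ vanishes on the *whole hyperplane* $t_\ell=0$, so no mixed derivative has to be calculated. We then observe that, up to rounding, an $\infty$-Wasserstein ball around a finite network consists of splittings of that network. The second theorem is therefore a consequence of the first.

**Related Works** The separation into an average direction and splitting directions goes back to Fukumizu and Amari (2000); see Fukumizu, Akaho and Amari (2002) for mixture models. The closest argument to ours is that of Fukumizu et al. (2019, Lemmas 3 and 4). For one replicated unit, they show that the output has zero derivative in the splitting directions, and deduce a block form of the Hessian. That observation belongs to this line of work. We use the fact that it remains true *after the other neurons have been split*. Petzka and Sminchisescu (2018) calculate the Hessian for one split neuron in a deep network.

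Among later works, Wang et al. (2019) and Wu et al. (2020) quote the additivity over neurons from LWW. Related second-order calculations appear for squared losses in data reconstruction (Shen et al., 2026) and in two-layer networks (Ding et al., 2026; Huang et al., 2026). We know of no proof of the two theorems in their full generality other than that of LWW. Our variance inequality is a version for the ball of the bound of Bhatia and Davis (2000), and its equality case is the classical intersecting chords theorem. Both are proved below.

**Background: Taylor's Formula and Regularity** Our main tool is Taylor's formula: if $|g'''|\le K$ on $[0,1]$, then $g(1)$ differs from $g(0)+g'(0)+g''(0)/2$ by at most $K/6$.

We keep the conventions implicit in the proofs of LWW. Activations are twice differentiable in their parameters, loss maps are twice differentiable in a neuron's output, and derivatives and limits may be taken under the data expectation $\mathbb E_x$. The last convention is automatic for a finite data set. Loss maps may depend on $x$, for instance through a label.

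## 2 Splitting Neurons with One Taylor Expansion

Section 2.1 finds the best splitting of one neuron. Section 2.2 states the expansion for deep networks, and Section 2.3 combines the two. All proofs are in Appendix A.

### 2.1 Splitting One Neuron along a Chord

Consider a neuron $\sigma(\theta,x)$, with $\theta\in\mathbb R^d$ and loss $\mathbb E_x[\Phi(\sigma(\theta,x))]$. A *splitting* replaces it by $\sum_{i=1}^m w_i\sigma(\theta_i,x)$, where $w_i>0$ and $\sum_iw_i=1$. Given a step size $\epsilon>0$, the off-springs $\theta_i$ can be written uniquely as

$$\theta_i=\theta+\epsilon(\mu+\delta_i),\qquad \sum_i w_i\delta_i=0 .$$

As we will see, the vectors $\delta_i$ change the loss by $\epsilon^2Q/2+O(\epsilon^3)$, where

$$Q=\sum_i w_i\,\delta_i^\top S\,\delta_i,\qquad S=\mathbb E_x\big[\Phi'(\sigma(\theta,x))\,\nabla^2_{\theta\theta}\sigma(\theta,x)\big].$$

The symmetric matrix $S$ is the *splitting matrix* of LWW. Put $\kappa(S)=\min(\lambda_{\min}(S),0)$, and let $v$ be a unit eigenvector for $\lambda_{\min}(S)$.

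**Definition (Chord Splitting).** Let $\|\mu\|\le1$. If $\kappa(S)<0$ and $\|\mu\|<1$, let $\alpha>0>-\beta$ be the two solutions $t$ of $\|\mu+tv\|^2=1$. The *chord splitting at $\mu$* is

$$m=2,\qquad \delta_1=\alpha v,\quad \delta_2=-\beta v,\qquad w_1=\frac{\beta}{\alpha+\beta},\quad w_2=\frac{\alpha}{\alpha+\beta}.$$

Otherwise it is the trivial splitting $m=1$, $\delta_1=0$.

**Theorem 1.** *Let $S$ be symmetric and $\|\mu\|\le 1$. Every splitting with $\|\mu+\delta_i\|\le1$ for all $i$ satisfies*

$$Q\ \ge\ \kappa(S)\,(1-\|\mu\|^2),$$

*with equality for the chord splitting. If $S\succ0$, then any splitting has $Q>0$ unless all $\delta_i$ vanish.*

At $\mu=0$ the chord is a diameter, so the optimum for $\lambda_{\min}(S)<0$ is $\delta_{1,2}=\pm v$ with equal weights. This is Theorem 2.3 of LWW. The resulting change of loss is $\epsilon^2\lambda_{\min}(S)/2$ to leading order; the minus sign in their statement is a misprint.

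### 2.2 Splitting All Neurons of a Deep Network

Let $L(\theta)$ be the loss of a network as a function of $n$ neurons $\theta=(\theta^1,\dots,\theta^n)$, which may lie in any layers. Split neuron $\ell$ into off-springs $\theta^\ell_i$ with weights $w_i^\ell\ge0$ summing to one. Write $\mathcal L(\boldsymbol\theta,\boldsymbol w)$ for the augmented loss.

As in LWW, we only use a partial description of the network. For each $\ell$,

$$\mathcal L(\boldsymbol\theta,\boldsymbol w)=\mathbb E_x\Big[\Phi_\ell\Big(\sum_i w_i^\ell\,\sigma_\ell(\theta_i^\ell,h_\ell)\Big)\Big].\tag{1}$$

The input $h_\ell$ and the map $\Phi_\ell$ depend on $x$ and on the other neurons, but not on the off-springs of neuron $\ell$. When the off-springs of each neuron coincide, $\mathcal L$, $\Phi_\ell$ and $h_\ell$ reduce to those of the unsplit network. The splitting matrix of neuron $\ell$ is

$$S^\ell=\mathbb E_x\big[\Phi_\ell'(\sigma_\ell(\theta^\ell,h_\ell))\,\nabla^2_{\theta\theta}\sigma_\ell(\theta^\ell,h_\ell)\big],$$

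evaluated in the unsplit network at $\theta$. For a vector-valued neuron, products with $\Phi'_\ell$ are summed over its output coordinates.

The hypothesis of LWW is that $\mathcal L$ has bounded third derivatives in $\boldsymbol\theta$. We name the bound $M$:

$$\big|\nabla^3_{\boldsymbol\theta}\mathcal L\,[\boldsymbol u,\boldsymbol u,\boldsymbol u]\big|\le M\max_{\ell,i}\|u^\ell_i\|^3\qquad\text{for all }\boldsymbol u.\tag{2}$$

**Theorem 2.** *Assume (1) and (2). Let $\theta_i^\ell=\theta^\ell+\epsilon(\mu^\ell+\delta_i^\ell)$ with $\sum_iw_i^\ell\delta_i^\ell=0$, and put $Q_\ell=\sum_iw_i^\ell(\delta_i^\ell)^\top S^\ell\delta_i^\ell$. Then*

$$\mathcal L(\boldsymbol\theta,\boldsymbol w)=L(\theta+\epsilon\mu)+\frac{\epsilon^2}{2}\sum_{\ell=1}^nQ_\ell+R,\qquad |R|\le\frac{M\epsilon^3}{3}\max_{\ell,i}\|\mu^\ell+\delta^\ell_i\|^3 .$$

This is Theorem 2.4 of LWW with an explicit remainder. Their Theorem 2.2 is the case $n=1$, with $L(\theta+\epsilon\mu)$ replaced by its quadratic Taylor polynomial.

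### 2.3 From Splitting to $\infty$-Wasserstein Steepest Descent

For a compactly supported probability measure $\rho$ on $\mathbb R^d$, put

$$f_\rho(x)=\int\sigma(\vartheta,x)\,d\rho(\vartheta),\qquad \mathcal L[\rho]=\mathbb E_x[\Phi(f_\rho(x))].$$

The distance $D_\infty(\rho,\rho')$ is the infimum of $\operatorname{ess\,sup}\|Z-Z'\|$ over all couplings of $Z\sim\rho$ and $Z'\sim\rho'$. The best change of loss in a step of size $\epsilon$ is

$$\Delta^*(\rho,\epsilon)=\inf\{\mathcal L[\rho']-\mathcal L[\rho]:\ D_\infty(\rho,\rho')\le\epsilon\}.$$

As in LWW, the current point is a finite network $\rho=\sum_{\ell=1}^na_\ell\langle\theta^\ell\rangle$, where $a_\ell>0$ and $\langle\vartheta\rangle$ denotes the unit mass at $\vartheta$. The competitor $\rho'$ is arbitrary. Write $L(\theta)$ for $\mathcal L[\rho]$ as a function of the positions $\theta^\ell$, and define

$$G_\rho(\vartheta)=\mathbb E_x[\Phi'(f_\rho(x))\nabla_\theta\sigma(\vartheta,x)],\qquad S_\rho(\vartheta)=\mathbb E_x[\Phi'(f_\rho(x))\nabla^2_{\theta\theta}\sigma(\vartheta,x)].$$

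On the compact set $B=\{\mu:\|\mu^\ell\|\le1\text{ for all }\ell\}$, let

$$J_\epsilon(\mu)=\underbrace{L(\theta+\epsilon\mu)-L(\theta)}_{\text{displacement}}+\underbrace{\frac{\epsilon^2}{2}\sum_{\ell}a_\ell\,\kappa(S_\rho(\theta^\ell))\,(1-\|\mu^\ell\|^2)}_{\text{splitting}} .$$

**Theorem 3.** *Assume that (2) holds, with the same $M$, for all finite splittings of $\rho$. Then*

$$\Big|\Delta^*(\rho,\epsilon)-\min_BJ_\epsilon\Big|\le M\epsilon^3/3.\tag{3}$$

*Moreover, the following hold as $\epsilon\to0$.*

*a) Let $\rho'$ be obtained by moving each $\theta^\ell$ by $-\epsilon G_\rho(\theta^\ell)/\|G_\rho(\theta^\ell)\|$, or leaving it fixed if $G_\rho(\theta^\ell)=0$. Then both $\mathcal L[\rho']-\mathcal L[\rho]$ and $\Delta^*(\rho,\epsilon)$ equal*

$$-\epsilon\,\mathbb E_{\vartheta\sim\rho}\|G_\rho(\vartheta)\|+O(\epsilon^2).$$

*b) Suppose $\theta$ is a local minimum of $L$. Let $\rho'$ be obtained by splitting each neuron with $\lambda_{\min}(S_\rho(\theta^\ell))<0$ into two equal halves at $\theta^\ell\pm\epsilon v^\ell$, where $v^\ell$ is a corresponding unit eigenvector. Then both $\mathcal L[\rho']-\mathcal L[\rho]$ and $\Delta^*(\rho,\epsilon)$ equal*

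$$\frac{\epsilon^2}{2}\,\mathbb E_{\vartheta\sim\rho}\big[\min(\lambda_{\min}(S_\rho(\vartheta)),0)\big]+O(\epsilon^3).$$

Parts a) and b) are Theorem 2.5 of LWW. Formula (3) says more, since it holds at every finite network, including saddle points. Its proof shows that two off-springs per neuron always come within $2M\epsilon^3/3$ of the optimum.

**Remark** Because $\Delta^*$ ranges over networks of all sizes, "bounded third derivatives" must here mean one bound for all of them. The proof of LWW uses it in this way, when it bounds the third derivative along an arbitrary coupling by $O(D_\infty^3)$. Section 3 shows that the theorem fails if the bound may depend on the size.

The condition is easy to check. If the first three derivatives of $\Phi$ and of $\sigma$ are bounded in norm by $A$ and $C$ respectively, then $(\Phi\circ y)'''=\Phi'''y'^3+3\Phi''y'y''+\Phi'y'''$ gives $M=A(C^3+3C^2+C)$. We only use (2) for off-springs within $2\epsilon$ of their parents. For $\epsilon\le1$ it is therefore automatic when the data set is finite and $\Phi,\sigma$ are $C^3$.

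## 3 Examples

Two one-dimensional examples show that the form in which we state the theorem of LWW gives nothing away. They are not used in the proofs.

**The Remainder in Part b)** LWW state the value of $\Delta^*$ without the $O(\epsilon^3)$ term, although their proof contains it. The term is needed. Take $\Phi(y)=y^2$ and two equally likely data points, with $\sigma(\theta,1)=2\theta$ and $\sigma(\theta,2)=\cos\theta$. Then

$$\mathcal L[\rho]=2\Big(\int\vartheta\,d\rho\Big)^2+\frac12\Big(\int\cos\vartheta\,d\rho\Big)^2.$$

At $\rho=\langle0\rangle$ we have $L'(0)=0$, $L''(0)=3$ and $S_\rho(0)=-1$. For $0<\epsilon\le\pi/2$, the optimum is $\Delta^*=-\frac12\sin^2\epsilon\neq-\epsilon^2/2$.

**The Common Bound $M$** Let $c_k=2^{-k-1}\sin^k(1/k)$ for $k\ge1$, so that $c_k$ decreases to zero. Choose smooth functions $b_{k1},\dots,b_{kk}:\mathbb R\to[0,1]$, each attaining the value 1, with disjoint compact supports in $(c_{k+1},c_k)$.

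Take $\Phi=-\cos$. With probability $1/2$, let $\sigma(\theta,x)=\theta$. With probability $2^{-k-1}$, let $\sigma(\theta,x)=\sum_{j=1}^k s_j(b_{kj}(\theta)-\pi/2)$, where the $s_j$ are independent fair signs included in $x$. The identity $\mathbb E\cos(\sum_js_jz_j)=\prod_j\cos z_j$ gives

$$\mathcal L[\rho]=-\frac12\cos\Big(\int\vartheta\,d\rho\Big)-\sum_{k\ge1}2^{-k-1}\prod_{j=1}^k\sin\Big(\int b_{kj}\,d\rho\Big).$$

For a network of $m$ neurons, all terms with $k>m$ vanish. Hence the loss of each finite network has bounded third derivatives. The point $\rho=\langle0\rangle$ is a stable local minimum with $S_\rho(0)=0$.

Now put mass $1/k$ at a peak of each of $b_{k1},\dots,b_{kk}$. This measure is within distance $c_k$ of $\rho$, and it shows that $\Delta^*(\rho,c_k)\le c_k^2/4-c_k$. So $\Delta^*(\rho,\epsilon)$ is not $O(\epsilon^3)$.

## 4 Conclusion

The theory of splitting steepest descent follows from two elementary facts. A centered splitting has no first-order effect, whatever the state of the rest of the network. A distribution in the unit ball with mean $\mu$ has variance at most $1-\|\mu\|^2$. The first fact makes the effects of different neurons add, and the second identifies the best step.

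## A Proofs

### A.1 Proofs of the Chord Bound and the Splitting Expansion

**Proof of Theorem 1.** Write $\kappa=\kappa(S)\le0$. Since $S\succeq\kappa I$ and $\sum_iw_i\delta_i=0$,

$$Q\ \ge\ \kappa\sum_iw_i\|\delta_i\|^2=\kappa\Big(\sum_iw_i\|\mu+\delta_i\|^2-\|\mu\|^2\Big)\ \ge\ \kappa\,(1-\|\mu\|^2).$$

If $\kappa=0$ or $\|\mu\|=1$, the trivial splitting gives equality. Otherwise the chord splitting has $w_1\delta_1+w_2\delta_2=0$ and $Q=\kappa\alpha\beta$. Here $\alpha\beta=1-\|\mu\|^2$, because $\alpha$ and $-\beta$ are the roots of $t^2+2t\mu^\top v+\|\mu\|^2-1$. The last assertion is immediate from positive definiteness. ∎

**Proof of Theorem 2.** Let $F(s,t_1,\dots,t_n)$ be the augmented loss with off-springs $\theta^\ell+s\mu^\ell+t_\ell\delta^\ell_i$. We must compare

$$F(\epsilon,\epsilon,\dots,\epsilon)=\mathcal L(\boldsymbol\theta,\boldsymbol w)\qquad\text{with}\qquad F(\epsilon,0,\dots,0)=L(\theta+\epsilon\mu).$$

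Fix $\ell$, and freeze all variables except $t_\ell$ *at arbitrary values*. This freezes $\Phi_\ell$ and $h_\ell$ in (1), so

$$F=\mathbb E_x[\Phi_\ell(y(t_\ell))],\qquad y(t)=\sum_iw^\ell_i\,\sigma_\ell(\theta^\ell+s\mu^\ell+t\delta^\ell_i,\,h_\ell).$$

We have $y'(0)=\nabla_\theta\sigma_\ell(\theta^\ell+s\mu^\ell,h_\ell)^\top\sum_iw_i^\ell\delta_i^\ell=0$. By the chain rule, at every point of the hyperplane $t_\ell=0$,

$$\partial_{t_\ell}F=0,\qquad \partial^2_{t_\ell}F=\mathbb E_x[\Phi_\ell'(y(0))\,y''(0)].$$

At the origin, the second expression is $Q_\ell$. The first identity may be differentiated in $s$ and in every $t_k$ with $k\ne\ell$, since these directions lie in the hyperplane. As $\ell$ was arbitrary, all mixed second derivatives of $F$ vanish at the origin. The quadratic Taylor polynomial of $F$ there is thus

$$P(s)+\frac12\sum_\ell Q_\ell\,t_\ell^2$$

for some polynomial $P$.

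Apply Taylor's formula on the segments from the origin to $(\epsilon,\epsilon,\dots,\epsilon)$ and to $(\epsilon,0,\dots,0)$, and subtract. The term $P(\epsilon)$ cancels. By (2), each remainder is at most $\frac16M\epsilon^3\max_{\ell,i}\|\mu^\ell+\delta_i^\ell\|^3$ in absolute value. For the second segment, this uses that $\mu^\ell$ is a convex combination of the vectors $\mu^\ell+\delta^\ell_i$. ∎

### A.2 Proof of $\infty$-Wasserstein Steepest Descent

**Proof of Theorem 3.** *Step 1: finite splittings.* The network $\rho$ has the form (1), with $h_\ell=x$ and $\Phi_\ell(y)=\Phi(a_\ell y+z_\ell)$, where $z_\ell$ is the contribution of the other neurons. Hence

$$\nabla_{\theta^\ell}L=a_\ell G_\rho(\theta^\ell),\qquad S^\ell=a_\ell S_\rho(\theta^\ell).$$

Let $\rho'$ be a finite splitting of $\rho$ with every off-spring within $\epsilon$ of its parent. Then $\|\mu^\ell+\delta_i^\ell\|\le1$ for all $\ell,i$, and so $\mu\in B$. Theorems 1 and 2 give

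$$\mathcal L[\rho']-\mathcal L[\rho]\ \ge\ J_\epsilon(\mu)-M\epsilon^3/3.\tag{4}$$

Conversely, for any $\mu\in B$, let $\rho_\mu$ be obtained by chord splitting each neuron at $\mu^\ell$. Then $D_\infty(\rho,\rho_\mu)\le\epsilon$, and the same theorems give

$$\big|\mathcal L[\rho_\mu]-\mathcal L[\rho]-J_\epsilon(\mu)\big|\le M\epsilon^3/3.\tag{5}$$

Taking a minimizer $\mu$ of $J_\epsilon$ proves the upper bound on $\Delta^*$ in (3).

*Step 2: rounding.* Let $D_\infty(\rho,\rho')\le\epsilon<r\le2\epsilon$. Choose a coupling with $\operatorname{ess\,sup}\|Z-Z'\|<r$. Round $Z'$ to a nearest point $Z_k$ of the grid $k^{-1}\mathbb Z^d$, and let $\rho_k$ be the law of $Z_k$.

The variable $Z_k$ takes finitely many values, and $\|Z_k-Z\|\le r$ almost surely for large $k$. Its conditional laws given $Z=\theta^\ell$ therefore exhibit $\rho_k$ as a finite splitting of $\rho$ with step size $r$. By (4),

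$$\mathcal L[\rho_k]-\mathcal L[\rho]\ \ge\ \min_BJ_r-Mr^3/3.$$

By continuity, $\Phi(f_{\rho_k}(x))\to\Phi(f_{\rho'}(x))$ for every $x$, and taking the limit under $\mathbb E_x$ gives $\mathcal L[\rho_k]\to\mathcal L[\rho']$. Now let $r\downarrow\epsilon$. Since $J_r\to J_\epsilon$ uniformly on the compact set $B$, we obtain the lower bound in (3).

*Step 3: the two cases.* Uniformly on $B$, both $J_\epsilon(\mu)$ and $L(\theta+\epsilon\mu)-L(\theta)$ equal

$$\epsilon\sum_\ell a_\ell\,G_\rho(\theta^\ell)^\top\mu^\ell+O(\epsilon^2).$$

By Cauchy–Schwarz, the linear term has minimum $-\epsilon\sum_\ell a_\ell\|G_\rho(\theta^\ell)\|$, attained by the move in a). Together with (3), this proves a).

At a local minimum, and for small $\epsilon$, the displacement term of $J_\epsilon$ is minimized on $B$ at $\mu=0$. So is the splitting term, because $\kappa\le0$. Hence

$$\min_BJ_\epsilon=J_\epsilon(0)=\frac{\epsilon^2}{2}\sum_\ell a_\ell\,\kappa(S_\rho(\theta^\ell)).$$

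The chord splitting at $\mu=0$ is the splitting described in b), so (3) and (5) prove b). ∎
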